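\documentclass[12pt,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Jsp}{J_{sp}}

\title{\LARGE\bf A Short Proof of the Efficiency--Volatility Trade-off in Linear Quadratic Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trade-off theorem of Kizilkale and Mannor says that, in a continuous-time linear quadratic market, the state cost under the optimal control increases with the penalty on price changes. We give an elementary proof, which compares two optimal controls with a multiple of one of them. For every finite horizon and initial state it gives an explicit positive lower bound on the slope of the cost, unless a constant price already minimizes the state cost, in which case the slope is zero. The multi-agent version follows for best responses to fixed coupling terms. An example shows that the linear quadratic structure alone does not extend it to equilibria in which the coupling terms move with the penalty.
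\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Generators and loads need time to react to a change in the price of power. Closing a gap between supply and demand quickly therefore calls for large price movements, and a market designer who suppresses these movements should expect to lose efficiency. Cho and Meyn \cite{CM} showed that extreme prices arise even in an efficient market when there is such friction. Price fluctuations and related trade-offs are also studied in \cite{TX,HRD}.

Kizilkale and Mannor \cite[Theorem 4.3]{KM} made the trade-off precise for a linear quadratic market. A regulator chooses the rate of change $u$ of the price and is charged $ru^2$ for it. The theorem states that the remaining part of the cost, evaluated at the optimal control, increases with $r$. Their proof differentiates the Riccati equation, a companion linear equation and the closed loop trajectory with respect to $1/r$, and then examines the signs of matrix integrals at steady state. Mohan, Mannor and Kizilkale \cite[Theorem 3.6]{MMK} treat a discounted discrete-time analogue by value iteration and a matrix recursion, under controllability and observability assumptions.

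Closer to our method is the classical exchange argument for penalty methods \cite[Ch.~13]{LY}, in which two optimality inequalities are added. It shows that a cost is nondecreasing in the penalty coefficient, but it gives neither strict growth nor the positive derivative asserted in \cite[Appendix II]{KM}. The same argument is standard in Tikhonov regularization \cite{Cl,IT}, where strict monotonicity is known through the normal equation \cite[Ch.~2]{Ki}.

We add one comparison to the exchange argument. When the penalty is lowered, the old optimal control, if nonzero, can be improved by multiplying it by a number slightly larger than one. The improvement is read off a parabola. This gives strict growth and a lower bound on the slope in a few lines, without a Riccati equation, a normal equation or a spectral decomposition. Rescaling a minimizer is a familiar variational device; our contribution is its use here and the resulting bound \eqref{eqn:slope}. No result of \cite{KM} is used.

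Sec.~\ref{sec:model} describes the model. In Sec.~\ref{sec:trade} we prove the trade-off theorem and identify the one case in which the cost is constant. Sec.~\ref{sec:game} treats the multi-agent version, and Sec.~\ref{sec:conc} concludes. The appendices contain two supplementary results that the main proof does not need.

\section{MODEL}\label{sec:model}

Fix a horizon $0<T<\infty$ and constant matrices $A,B,G,Q$. The state follows
\begin{equation}\label{eqn:dyn}
dx_t=(Ax_t+Bu_t+h_t)\,dt+G\,dw_t,\qquad 0\le t\le T.
\end{equation}
The \emph{state penalizing cost}, the \emph{volatility} and the total cost of a control $u$ are
\[
\Jsp(u)=\E\int_0^T\!\big(x_t^\top Qx_t+2x_t^\top D_t\big)\,dt,\qquad
V(u)=\E\int_0^T\! u_t^2\,dt,\qquad
J_r=\Jsp+rV.
\]
Here $r>0$ is the \emph{volatility coefficient}, and \emph{efficiency} is $-\Jsp$. The main theorem needs only the following assumption.

\textbf{A1}: $Q$ is symmetric and positive semidefinite. The process $w$ is a Wiener process for a filtration $(\F_t)$, the initial state $x_0$ is $\F_0$-measurable and square integrable, and $h,D$ are progressively measurable with $\E\int_0^T(|h_t|^2+|D_t|^2)\,dt<\infty$. None of these data depends on $u$ or $r$.

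The admissible set $\U$ consists of the progressively measurable real controls with $V(u)<\infty$, identified when they agree almost everywhere. The market of \cite[Sec.~IV]{KM} is the following special case.

\textbf{A2}: The state $x=(d,s,p)^\top$ consists of demand, supply and price. The vectors $h=(h_d,h_s,0)^\top$ and $D$ are constant, $\F_t$ is generated by $x_0$ and $(Gw_\tau;\,\tau\le t)$, and
\[
A=\begin{pmatrix}a_d&0&\alpha_d\\0&a_s&\alpha_s\\0&0&0\end{pmatrix},\qquad
B=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad
G=\begin{pmatrix}\sigma_d&0&0\\0&\sigma_s&0\\0&0&0\end{pmatrix}.
\]

Under \textbf{A2} we have $dp_t=u_t\,dt$, so $u=0$ means a constant price. The further conditions of \cite{KM}, mean reversion and $\alpha_d<0<\alpha_s$, are not required.

Let $z$ be the solution of \eqref{eqn:dyn} with $u=0$. Then
\[
x=z+y^u,\qquad y^u_t=\int_0^t e^{A(t-\tau)}Bu_\tau\,d\tau,
\]
and $\int_0^T|y_t^u|^2dt\le C\int_0^Tu_t^2\,dt$ for a constant $C$, by the Cauchy--Schwarz inequality. Since $y^u$ is linear in $u$, the cost is quadratic along each line through the origin: for real $\lambda$,
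\begin{equation}\label{eqn:ray}
J_r(\lambda u)=\Jsp(0)+2\lambda\,\ell(u)+\lambda^2\big(m(u)+rV(u)\big),
\end{equation}
where
\[
\ell(u)=\E\int_0^T(Qz_t+D_t)^\top y^u_t\,dt,\qquad
m(u)=\E\int_0^T(y_t^u)^\top Qy_t^u\,dt\ge0 .
\]

\emph{Remark:} In \cite{KM} controls are adapted to the history of the state. Under \textbf{A2} this gives the same problem. Every feedback law with a strong solution is $(\F_t)$-adapted. Conversely, the price history determines $y^u$, so the state history determines $z=x-y^u$, which generates $(\F_t)$. Controls with $V(u)=\infty$ may be discarded: their cost is infinite, because $2|\int_0^T D^\top y_t^u\,dt|\le\frac r2\int_0^Tu_t^2\,dt+\text{const}$.

\section{EFFICIENCY--VOLATILITY TRADE-OFF}\label{sec:trade}

\subsection{Existence and Uniqueness of the Optimal Control}

The following standard fact is included so that the optimal control and the derivative in the theorem are defined. The inequalities of the theorem use only that a minimizer exists.

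\begin{lem}\label{lem:exist}
Under \textbf{A1}, $J_r$ has a unique minimizer $u_r\in\U$, and $r\mapsto\Jsp(u_r)$ is differentiable on $(0,\infty)$.
\end{lem}
\begin{IEEEproof}
With squared norm $V$, the set $\U$ is a Hilbert space on which $\ell$ and $m$ are bounded. Hence $\ell(u)=\langle b,u\rangle$ and $m(u)=\langle u,Mu\rangle$ for some $b\in\U$ and a bounded self-adjoint $M\ge0$. The operator $M+r$ has a bounded inverse, which is smooth in $r>0$. For $u_r=-(M+r)^{-1}b$ we have $J_r(u)-J_r(u_r)=\langle u-u_r,(M+r)(u-u_r)\rangle$, and both claims follow.
\end{IEEEproof}

\subsection{The Trade-off Theorem}

Write $\Jsp^*(r)=\Jsp(u_r)$, and let $g_r=J_r(0)-J_r(u_r)$ be the gain from regulation.

\begin{thm}\label{thm:main}
Suppose \textbf{A1} holds. For every initial state, $\Jsp^*$ is a nondecreasing function of $r$. More precisely:
\begin{enumerate}
\item[(i)] If $u=0$ minimizes $\Jsp$ over $\U$, then $u_r=0$ for all $r>0$, and $\Jsp^*$ is constant.
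\item[(ii)] Otherwise $u_r\ne0$ and $g_r>0$ for all $r>0$, and for $0<\rho<r$,
\begin{equation}\label{eqn:slope}
\frac{\Jsp^*(r)-\Jsp^*(\rho)}{r-\rho}\ \ge\ \frac{r\,V(u_r)^2}{g_r}\ >\ 0 .
\end{equation}
In particular $d\Jsp^*/dr>0$ for all $r>0$. The volatility $V(u_r)$ is strictly decreasing in $r$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
In case (i), $J_r(u)\ge J_r(0)+rV(u)$, so $u_r=0$. Conversely, if $u_r=0$ for some $r$, then each parabola \eqref{eqn:ray} is smallest at $\lambda=0$. Thus $\ell\equiv0$ and $\Jsp(u)=\Jsp(0)+m(u)$, which is case (i).

In case (ii), therefore, $u_r\neq0$. The parabola $\lambda\mapsto J_r(\lambda u_r)$ has a positive leading coefficient and is smallest at $\lambda=1$, so
\[
J_r\big((1+\epsilon)u_r\big)=J_r(u_r)+g_r\epsilon^2,\qquad g_r>0;
\]
the coefficient is identified by taking $\epsilon=-1$. Put $\delta=(r-\rho)V(u_r)>0$. Since $J_\rho=J_r-(r-\rho)V$,
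\[
J_\rho(u_\rho)\le J_\rho\big((1+\epsilon)u_r\big)=J_\rho(u_r)+g_r\epsilon^2-\delta(2\epsilon+\epsilon^2).
\]
Choosing $\epsilon=\delta/g_r$ gives the first inequality below. The second is the optimality of $u_r$:
\begin{equation}\label{eqn:two}
J_\rho(u_r)-J_\rho(u_\rho)\ge\delta^2/g_r,\qquad J_r(u_\rho)-J_r(u_r)\ge0 .
\end{equation}
Multiply the first by $r$ and the second by $\rho$, and add. Because $rJ_\rho-\rho J_r=(r-\rho)\Jsp$, the result is
\[
(r-\rho)\big(\Jsp^*(r)-\Jsp^*(\rho)\big)\ge r\delta^2/g_r,
\]
which is \eqref{eqn:slope}. Letting $\rho\uparrow r$ gives $d\Jsp^*/dr\ge rV(u_r)^2/g_r>0$. Adding \eqref{eqn:two} without weights gives $(r-\rho)\big(V(u_\rho)-V(u_r)\big)\ge\delta^2/g_r>0$.
\end{IEEEproof}

Outside case (i), every increase in $r$ thus lowers both volatility and efficiency. Case (i) does occur under the assumptions of \cite{KM}, for example when $Q=0$ and $D=0$. The assertion $d\Jsp^*/dr>0$ in \cite[Appendix II]{KM} therefore needs this exception, and Theorem \ref{thm:main} shows that it needs no other.

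\subsection{The Role of the Noise}

It is also observed in \cite[Appendix II]{KM} that noise steepens the trade-off. The next result makes this precise and gives a simple test that excludes case (i). Let $e_d=(1,0,0)^\top$ and $e_s=(0,1,0)^\top$.

\begin{prop}\label{prop:noise}
Suppose \textbf{A1} and \textbf{A2} hold and $\sigma_d\sigma_s\ne0$. Then
\[
\frac{d\Jsp^*}{dr}=c_0(r)+c_d(r)\,\sigma_d^2+c_s(r)\,\sigma_s^2,
\]
with nonnegative coefficients that do not depend on $\sigma_d,\sigma_s$. For $j\in\{d,s\}$, $c_j(r)>0$ whenever $e_j^\top QAB\ne0$. If $QAB\neq0$, then case (ii) holds for every initial state.
\end{prop}
\textit{Proof:} See Appendix \ref{app:noise}.

The condition $QAB\neq0$ holds when $\alpha_d<0<\alpha_s$ and the cost penalizes imbalance, in the sense that $x^\top Qx\ge c(d-s)^2$ for some $c>0$. Indeed $AB=(\alpha_d,\alpha_s,0)^\top$, so $(AB)^\top QAB\ge c(\alpha_d-\alpha_s)^2>0$.

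\section{DECENTRALIZED CONTROL FORMULATION}\label{sec:game}

In the game of \cite[Sec.~V]{KM}, each consumer or supplier $i$ has its own state $x^i$, its own dynamics of the form \eqref{eqn:dyn}, and a cost $\Jsp^i+rV$. The agents interact through the \emph{coupling terms} $h^i$ and $D^i$, which are functions of the states of the other agents. The state penalizing social cost is $\sum_i\Jsp^i$.

In \cite[Theorem 6.8]{KM} this sum, evaluated at the best responses, is stated to increase with $r$. The proof is omitted there, with the indication that the summands can be treated one at a time. This works when the coupling terms are held fixed.

\begin{cor}\label{cor:game}
Fix the processes $h^i,D^i$ independently of $r$, and suppose the problem of each agent satisfies \textbf{A1}. Under the best responses, the state penalizing social cost is nondecreasing in $r$. Its derivative is positive for all $r>0$, unless $u^i=0$ minimizes $\Jsp^i$ for every $i$.
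\end{cor}
\begin{IEEEproof}
Apply Theorem \ref{thm:main} to each agent and add.
\end{IEEEproof}

One can also let the coupling terms move with $r$. Call a profile of controls an \emph{equilibrium} if each control is the best response to the coupling terms that the profile generates. The summands can then no longer be treated separately, and the conclusion can fail.

\begin{prop}\label{prop:example}
For any $0<\rho<r$ there is a linear quadratic game with one supplier, one consumer and affine coupling terms that has a unique equilibrium for every volatility coefficient, and whose equilibrium state penalizing social cost is strictly smaller at $r$ than at $\rho$.
\end{prop}
\textit{Proof:} See Appendix \ref{app:example}.

The dependence of the coupling terms on the state can be arbitrarily weak in this example. We do not claim that it meets the technical conditions A7--A8 of \cite{KM}. It shows that an equilibrium version of the theorem needs more than the linear quadratic form of the game.

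\section{CONCLUSION}\label{sec:conc}

The efficiency--volatility theorem for linear quadratic markets follows from two optimality inequalities, one of them tested on a rescaled control. The argument covers every finite horizon and initial state, and it bounds the marginal loss of efficiency from below in terms of the volatility and the gain from regulation. It applies equally to agents who respond to fixed coupling terms. Finding natural conditions under which the trade-off holds between equilibria remains a separate problem.

\appendices

\section{PROOF OF PROPOSITION \ref{prop:noise}}\label{app:noise}

\begin{IEEEproof}
For $\sigma_d\sigma_s\neq0$, the space $\U$ and the operator $M$ of Lemma \ref{lem:exist} do not depend on $\sigma_d,\sigma_s$. Since $Ae_j=a_je_j$,
\[
z=z^0+\sigma_dz^d+\sigma_sz^s,\qquad z^j_t=e_j\int_0^te^{a_j(t-\eta)}\,dw^j_\eta,
\]
where $z^0$ is the uncontrolled state without noise. Accordingly $b=b_0+\sigma_db_d+\sigma_sb_s$, with $\langle b_j,u\rangle=\E\int_0^T(z_t^j)^\top Qy_t^u\,dt$ for $j\in\{d,s\}$.

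As $u_r=-(M+r)^{-1}b$, the difference $\Jsp^*(r)-\Jsp(0)$ is a quadratic form in $b$, and so is its derivative in $r$, which we call $\Phi_r(b)$. Changing the sign of $\sigma_j$ amounts to replacing $w^j$ by $-w^j$, which changes neither the law of the data nor the filtration. Hence $\Phi_r(b)$ is even in each $\sigma_j$, and
\[
\Phi_r(b)=\Phi_r(b_0)+\sigma_d^2\,\Phi_r(b_d)+\sigma_s^2\,\Phi_r(b_s).
\]
Each of $b_0,b_d,b_s$ is the vector $b$ of a problem that satisfies \textbf{A1} with the same $\U$ and $M$. For $b_0$, remove the noise. For $b_j$, set $x_0$, $h$ and $D$ to zero and keep only unit noise in coordinate $j$. By Theorem \ref{thm:main}, each coefficient is nonnegative, and it is positive when the corresponding vector is nonzero.

Suppose $b_j=0$ for some $j\in\{d,s\}$. Fix $t\in(0,T)$ and take the control $u_\tau=w^j_t\,1_{\{\tau>t\}}$. For $\tau\ge t$,
\[
y^u_\tau=w_t^j\,\varphi(\tau-t),\qquad
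\E[w^j_tz^j_\tau]=e_j\,e^{a_j(\tau-t)}\int_0^te^{a_j\eta}\,d\eta,
\]
where $\varphi(\theta)=\int_0^\theta e^{A\eta}B\,d\eta$. Therefore
\[
0=\langle b_j,u\rangle=\int_0^te^{a_j\eta}\,d\eta\ \int_0^{T-t}e^{a_j\theta}\,e_j^\top Q\varphi(\theta)\,d\theta .
\]
This holds for all $t\in(0,T)$, so $e_j^\top Q\varphi$ vanishes on $[0,T]$. Since $\varphi''(0)=AB$, we obtain $e_j^\top QAB=0$.

Finally, if $QAB\ne0$, then $Q\ge0$ gives
\[
0<(AB)^\top QAB=\alpha_d\,e_d^\top QAB+\alpha_s\,e_s^\top QAB .
\]
Thus $c_d(r)$ or $c_s(r)$ is positive, which excludes case (i).
\end{IEEEproof}

\section{PROOF OF PROPOSITION \ref{prop:example}}\label{app:example}

\begin{IEEEproof}
There is no noise. The supplier sets the price. Its state $(s,p)$ starts at zero and follows $\dot s=-s+p$, $\dot p=u^s$, and its running state cost is $s^2+p^2-2p$. This problem does not involve the consumer. Here $\ell(u^s)=-\int_0^Tp_t\,dt$ is not identically zero, so case (ii) applies. The parabola \eqref{eqn:ray} through the optimal control has its vertex at $\lambda=1$, which gives $\ell(u_r)=-g_r$. Hence the optimal price satisfies
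\[
\int_0^Tp_t\,dt=g_r .
\]
Moreover $g_\rho>g_r$, because $J_\rho(u_\rho)\le J_\rho(u_r)<J_r(u_r)$.

The consumer has a three-dimensional state $x$ (demand, supply received and bid) and arbitrary matrices $A$, $B$ and $Q\ge0$. Fix any $k>0$, and for $\mu>0$ let
\[
x_0=\mu e_s,\qquad h_t=-kp_te_d-\mu Ae_s,\qquad D_t=kp_te_s-\mu Qe_s .
\]
The equilibrium exists and is unique: the supplier solves its own problem, and the consumer plays the best response to the resulting price.

Put $\xi=x-\mu e_s$. Then $\xi_0=0$, $\dot\xi=A\xi+Bu^d-kp\,e_d$, and
\[
x^\top Qx+2x^\top D=\xi^\top Q\xi+2kp\,e_s^\top\xi+2\mu kp-\mu^2e_s^\top Qe_s .
\]
The consumer cannot influence the last two terms, so the equilibrium controls and $\xi$ do not depend on $\mu$. The equilibrium state penalizing social cost is therefore
\[
W_\mu(r)=W_0(r)+2\mu k\,g_r-\mu^2T\,e_s^\top Qe_s,
\]
where $W_0$ does not depend on $\mu$. Consequently
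\[
W_\mu(r)-W_\mu(\rho)=W_0(r)-W_0(\rho)-2\mu k\,(g_\rho-g_r),
\]
which is negative for large $\mu$.
\end{IEEEproof}

\end{document}
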